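\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title{Communication-Free Maneuver Control of Every Localizable Directed Formation of Single Integrators}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider single-integrator followers that must keep a complex-Laplacian formation with leaders whose velocities are unknown and bounded. The position-only protocol of Fang and Xie achieves this asymptotically, provided that the follower subgraph is undirected and the followers communicate. We remove both requirements. For every localizable formation on a fixed directed graph, one internal state per follower suffices for exact tracking within any prescribed time, with gains computed offline from the Laplacian and the velocity bound. We also find a necessary and sufficient condition on the followers' speed limits for asymptotic tracking. It is the same for centralized and communication-free control. The protocol that attains it uses a common starting time, exact measurements, knowledge of which neighbors are leaders, and a growing gain. Both results extend to matrix-weighted constraints in 3-D space. An example gives a formation that is covered although no diagonal stabilizing matrix exists for it.
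\end{abstract}

\section{Introduction}

\IEEEPARstart{I}{n} formation maneuver control, a few leaders decide how the group translates, rotates, scales and deforms. The followers do not know the maneuver and only maintain linear constraints with their neighbors. The constraints may have real weights \cite{zhao,xu}, complex weights \cite{lin,fang}, or matrix weights \cite{zhou}. On a directed graph with cycles, the follower block of the resulting Laplacian need not be symmetric, stable, or diagonally dominant. This is the main obstacle to tracking leaders whose velocities are unknown.

Fang and Xie \cite{fang} gave two protocols for complex weights. The first works on directed graphs but uses the neighbors' velocities. The second \cite[Theorems 2 and 4]{fang} uses only relative positions and converges asymptotically. It multiplies the constraints by the conjugate transpose of the follower block, so every edge between followers has to be made bidirectional and has to carry messages.

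The related results known to us also rely on additional information or structure. The directed designs for general leader motion in \cite{xu,zhou} use the neighbors' velocities or higher derivatives. The design in \cite{fang2} changes the communication graph to make the follower block positive definite. The sliding-mode laws in \cite{vu} and \cite{trinh} assume bidirectional follower links and an acyclic graph, respectively. Most recently, Aldana-L\'opez \cite{aldana} obtained finite-time affine tracking from relative positions, for a symmetric positive definite follower block and leaders with a bounded higher derivative. Linear stabilization is possible with a diagonal matrix if the leading principal minors are nonzero \cite{fisher,ballantine,lin}, and with dynamic compensators in general \cite{wang,wan}. However, linear time-invariant feedback leaves a tracking error under general maneuvers.

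We assume only that the agents are single integrators, that the formation is localizable on a fixed directed graph, and that the leaders' velocities are bounded. Under these assumptions we improve \cite[Theorems 2 and 4]{fang} in three ways. First, we remove the reverse edges and all communication, and we replace asymptotic convergence by exact tracking within a prescribed time (Theorem \ref{t1}). The price is one complex state per follower and an offline gain design. With more states, all followers in the plane can run the same controller. Second, we show that asymptotic tracking under speed limits is possible if and only if each follower is faster than its own target can be, and that no communication is needed for this (Theorems \ref{t2} and \ref{t3}). That protocol needs a common starting time, exact measurements, and knowledge of which neighbors are leaders. Its gain grows with time unless a bound on the leaders' accelerations is known. Third, exact tracking and the speed condition hold for arbitrary constant matrix weights in 3-D space (Theorem \ref{t4}).

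Several ingredients are classical. Widely separated gains go back to Fisher and Fuller \cite{fisher}, to Ballantine \cite{ballantine}, and to the hierarchy of controls in sliding-mode theory \cite{utkin}. Local memory was used to overcome a general sensing matrix in the linear designs of \cite{wang,wan}. We also use a superlinear term for fixed-time convergence \cite{polyakov}, a filtered equivalent control \cite{utkin}, and a start on the sliding manifold \cite{utkinshi}. The new steps are a local compensator that brings every invertible follower block close to the identity, and a locally computable reference that keeps the high gains of this compensator out of the followers' speeds.

Section \ref{prelim} states the problem. Sections \ref{plane} and \ref{space} treat the plane and 3-D space. Section \ref{discussion} compares the results with earlier work and lists their limitations. Section \ref{example} gives the example, and Section \ref{conclusion} concludes.

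\section{Preliminaries and Problem Statement}\label{prelim}

\subsection{Notations}

The imaginary unit is $\iota$, the complex conjugate of $x$ is $x^H$, and $\mathbb K$ is $\mathbb R$ or $\mathbb C$. For a vector, $\|\cdot\|$ is the largest modulus of an entry, and for a matrix it is the induced norm. The Euclidean norm is $\|\cdot\|_2$, and $(x)_+=\max\{x,0\}$.

The leaders are $\mathcal V_L=\{1,\dots,m\}$, the followers are $\mathcal V_F=\{m+1,\dots,n\}$, and $N=n-m$. In the fixed directed graph $\mathcal G$, follower $i$ measures $p_j-p_i$ for each neighbor $j\in\mathcal N_i$. No agent sends messages. Except in Section \ref{space}, positions are complex numbers. The agents obey
\begin{equation}
\dot p_i=v_i,\qquad i=1,\dots,n.
\end{equation}

\subsection{Nonsmooth Analysis}\label{nonsmooth}

Let $\digamma(x)=x/|x|$ for $x\in\mathbb K\setminus\{0\}$, and let $\digamma(0)$ take any value in the closed unit ball of $\mathbb K$. A solution is a locally absolutely continuous function that satisfies the equations almost everywhere (a.e.) for some measurable choice of these values. This includes all Filippov solutions, and solutions exist locally \cite{filippov}. Our statements concern every solution.

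If $F$ is the maximum of finitely many locally absolutely continuous functions $F_j$, then at almost every time $\dot F=\dot F_j$ for each $j$ attaining the maximum. Indeed, $F-F_j$ has a minimum at that time. For the same reason, a nonnegative locally absolutely continuous function has zero derivative a.e.\ on its zero set.

\subsection{Complex Constraint}

Let $r\in\mathbb C^n$ be a nominal configuration. Each follower has constant weights $w_{ij}$ with $\sum_{j\in\mathcal N_i}w_{ij}(r_i-r_j)=0$. For two neighbors $j,k$, the choice in \cite{fang} is $w_{ij}=1/(r_j-r_i)$ and $w_{ik}=-1/(r_k-r_i)$. We allow any weights and any number of neighbors. Follower $i$ can compute its residual
\begin{equation}\label{res}
y_i=\sum_{j\in\mathcal N_i}w_{ij}(p_i-p_j).
\end{equation}
Stacking the residuals gives $y=Wp_F+W_{fl}p_L$, where $p_F$ and $p_L$ are the positions of the followers and the leaders. The follower block $W\in\mathbb C^{N\times N}$ is denoted by $W_{f\!f}$ in \cite{fang}.

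\begin{assumption}\label{a1}
The formation is localizable, that is, $W$ is invertible.
\end{assumption}

This assumption cannot be weakened. Shifting the followers by a null vector of $W$ changes no residual, so the constraints would not determine a target.

\subsection{Target Formation and Control Objective}

Let $\Xi=[\xi_{ij}]=-W^{-1}W_{fl}$. The followers' target and tracking error are
\begin{equation}
p^\circ=\Xi p_L,\qquad e=p_F-p^\circ=W^{-1}y.
\end{equation}
As in \cite{fang}, the objective is
\begin{equation}\label{obj}
\lim_{t\to\infty}e(t)=0.
\end{equation}

\begin{assumption}\label{a2}
The leaders' trajectories are Lipschitz, with $|\dot p_j|\le\Delta$ a.e.\ for all $j\in\mathcal V_L$.
\end{assumption}

The leader protocol of \cite{fang} tracks any leader targets of speed at most $\delta$ and satisfies Assumption \ref{a2} with $\Delta=\sqrt2+\delta$. We therefore design only the followers' protocols. The largest possible speed of the target of follower $i$ is
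\begin{equation}\label{Di}
\Delta_i=\Delta\sum_{j\in\mathcal V_L}|\xi_{ij}|.
\end{equation}

\section{Formation Maneuver Control in 2-D Plane}\label{plane}

\subsection{A Local Compensator}

Both of our protocols use the following compensator, which we call a \emph{ladder}. At follower $i$ it has an input $\sigma_i$, states $z_{i1},\dots,z_{iK}$, and an output $\nu_i$. With $z_{i0}=\sigma_i$ and $z_{i,K+1}=0$, it is given by
\begin{equation}\label{ladder}
\begin{aligned}
s_{ik}&=b_{ik}(z_{i,k-1}-z_{ik}), && 1\le k\le K+1,\\
f_{ik}&=a_{ik}\Psi_{ik}, && 1\le k\le K+1,\\
\gamma\dot z_{ik}&=f_{ik}-f_{i,k+1}, && 1\le k\le K,\\
\nu_i&=-f_{i1},
\end{aligned}
\end{equation}
where $\gamma,a_{ik}\in\mathbb K\setminus\{0\}$ and $b_{ik}\ge2$ are constants, and
\begin{equation}\label{Psi}
\Psi_{ik}=\psi(t,|s_{ik}|)\digamma(s_{ik}).
\end{equation}
The function $\psi(t,\varrho)$ is a polynomial in $\varrho$ of degree at most two, with nonnegative coefficients that are continuous in $t$. We write $\Gamma=\max_{i,k}\{|a_{ik}|,b_{ik}\}\ge2$.

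In both protocols, the ladders will be coupled through
\begin{equation}\label{plant}
\dot\sigma=W(\nu+d)
\end{equation}
for some disturbance $d$. Let $s$ and $\Psi$ stack the $s_{ik}$ and the $\Psi_{ik}$, first by $k$ and then by $i$, and let $B=\diag(b_{ik})$.

\begin{defn}\label{tuned}
The ladders are \emph{tuned} to $W$ if there are constant matrices $E_1,\dots,E_4$ of norm at most $1/20$ such that \eqref{ladder} and \eqref{plant} imply, for all states and all signals $\Psi$ and $d$,
\begin{equation}\label{normal}
\begin{aligned}
(I+E_1)\dot s&=-B^2\big[(I+E_2)\Psi-E_3d\big],\\
W^{-1}\sigma&=E_4s.
\end{aligned}
\end{equation}
\end{defn}

Setting all ladder states to zero in the second identity shows that tuned ladders satisfy
\begin{equation}\label{Winv}
\|W^{-1}\|\le\Gamma.
\end{equation}

\begin{lemma}\label{l1}
(\textbf{Existence of Tuned Ladders}) Let $W\in\mathbb K^{N\times N}$ be invertible.

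(i) There are tuned ladders with $K=1$.

(ii) Let $\mathbb K=\mathbb C$, and let $\theta\in\mathbb R$ be such that $W$ has no eigenvalue on the ray $\{-\varrho\exp(-\iota\theta):\varrho>0\}$. For every sufficiently large $K$, the following ladders are tuned:
\begin{equation}\label{same}
\begin{aligned}
\gamma&=\exp(\iota\theta)/\sqrt K, & b_{ik}&=K^{2(K+2-k)},\\
a_{ik}&=\gamma b_{ik}\ \ (k\le K), & a_{i,K+1}&=K\gamma b_{i,K+1}.
\end{aligned}
\end{equation}
\end{lemma}

\begin{proof}
\emph{Step 1: a triangular form.} Let $z_k,f_k\in\mathbb K^N$ stack $z_{ik},f_{ik}$ over $i$, and put
\[
x_k=z_{k-1}-z_k,\qquad G_k=W^{-1}+k\gamma I.
\]
Suppose that $G_0,\dots,G_K$ are invertible, as they will be in both cases. For $0\le k\le K$, let $Q_k=W^{-1}\sigma+\gamma\sum_{j=1}^kz_j$. Induction on $k$, using \eqref{ladder} and \eqref{plant}, gives
\[
Q_k=G_kz_k+\sum_{j=1}^kG_{j-1}x_j,\qquad \dot Q_k=d-f_{k+1}.
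\]
We differentiate $G_{k-1}^{-1}Q_{k-1}-z_k$ with each of these two formulas. For $1\le k\le K+1$, this yields
\begin{multline}\label{tri}
\dot x_k+\sum_{j<k}G_{k-1}^{-1}G_{j-1}\dot x_j\\
=-H_kf_k+\gamma^{-1}f_{k+1}+G_{k-1}^{-1}d,
\end{multline}
where $f_{K+2}=0$, $H_{K+1}=G_K^{-1}$, and $H_k=G_{k-1}^{-1}+\gamma^{-1}I$ for $k\le K$. In matrix form,
\begin{equation}\label{PU}
P\dot x=-Uf+Rd.
\end{equation}
Here $P$ is block lower triangular with identity diagonal blocks, and $U$ is block upper bidiagonal with diagonal blocks $H_k$. The matrices $P,U,R$ do not depend on $a_{ik}$ or $b_{ik}$.

\emph{Step 2: scaling.} Consider any identity of the form \eqref{PU}. Suppose that each index $j=(i,k)$ is given a positive integer $h_j$, with distinct integers for the indices of one follower. Suppose also that $UD=I+U'+U''$ for an invertible diagonal matrix $D$, and that
\begin{align*}
(P-I)_{jj'}\ne0&\ \Rightarrow\ h_{j'}>h_j,\\
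U'_{jj'}\ne0&\ \Rightarrow\ h_{j'}=h_j,\\
U''_{jj'}\ne0&\ \Rightarrow\ h_{j'}<h_j.
\end{align*}
For $M\ge2$, choose $b_j=M^{h_j}$ and $a_j=D_{jj}b_j$. Then $s=Bx$ and $f=DB\Psi$. Multiplying \eqref{PU} by $B$ gives the first identity in \eqref{normal}, with
\begin{gather*}
E_1=B(P-I)B^{-1},\qquad E_3=B^{-1}R,\\
E_2=U'+B^{-1}U''B.
\end{gather*}
In these formulas, each nonzero entry of $P-I$, $R$ and $U''$ is multiplied by at most $1/M$. Since $\sigma_i=\sum_ks_{ik}/b_{ik}$, the second identity holds with $\|E_4\|\le2\|W^{-1}\|/M$. Hence the ladders are tuned if $\|U'\|\le1/40$ and
\begin{equation}\label{M}
M\ge40\max\{1,\|P-I\|,\|U''\|,\|R\|,\|W^{-1}\|\}.
\end{equation}

\emph{Step 3: proof of (i).} For $K=1$ we have
\[
H_1=W+\gamma^{-1}I,\qquad H_2=(W^{-1}+\gamma I)^{-1}.
\]
Their leading principal minors are rational functions of $\gamma$. None is identically zero, because $\gamma H_1\to I$ as $\gamma\to0$ and $\gamma H_2\to I$ as $\gamma\to\infty$. Fix a real $\gamma\ne0$ for which $G_1$ is invertible and all these minors are nonzero. Gaussian elimination then gives unit lower triangular matrices $L_1,L_2$ over $\mathbb K$ such that each $L_kH_k$ is upper triangular with nonzero diagonal.

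Multiply \eqref{PU} on the left by $\diag(L_1,L_2)$. The new $P$ is unit lower triangular, and the new $U$ is upper triangular with nonzero diagonal. Number the indices $j=1,\dots,2N$, and take $h_j=2N+1-j$, $D_{jj}=1/U_{jj}$ and $U'=0$. Step 2 applies with any $M$ satisfying \eqref{M}.

\emph{Step 4: proof of (ii).} The matrix $G(\varrho)=W^{-1}+\varrho\exp(\iota\theta)I$ is invertible for all $\varrho\ge0$, and $G(\varrho)/\varrho\to\exp(\iota\theta)I$ as $\varrho\to\infty$. So there is a constant $C$ with
\[
\|G(\varrho)\|\le C(1+\varrho),\qquad \|G(\varrho)^{-1}\|\le C/(1+\varrho)
\]
for all $\varrho\ge0$. Since $G_k=G(k/\sqrt K)$, equation \eqref{tri} gives $\|P-I\|\le C^2K$ and $\|R\|\le C$.

Take $h_{(i,k)}=K+2-k$ and $D=\diag(\gamma I,\dots,\gamma I,K\gamma I)$. The nonzero blocks of $U''$ are $-I$ and $-KI$, with at most one in each block row, so $\|U''\|=K$. The matrix $U'$ is block diagonal. Its blocks are $\gamma G_{k-1}^{-1}$ for $k\le K$ and
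\[
K\gamma G_K^{-1}-I=-W^{-1}G_K^{-1},
\]
so $\|U'\|=O(K^{-1/2})$. For all large $K$, Step 2 therefore applies with $M=K^2$, which gives \eqref{same}.
\end{proof}

\begin{remark}
Each stage of the ladder shifts $W^{-1}$ by $\gamma I$. In (ii), many small shifts follow a ray that avoids the spectrum, until the total shift dominates $W^{-1}$. This resembles pole pushing in the proof of Runge's theorem. At most $N$ angles modulo $2\pi$ are excluded.
\end{remark}

\begin{lemma}\label{l2}
Consider tuned ladders coupled by \eqref{plant}, and let $V=\|(I+E_1)s\|$. Then
\begin{equation}\label{Vb}
\|s\|\le\tfrac{20}{19}V,\qquad \|W^{-1}\sigma\|\le\tfrac1{19}V.
\end{equation}
At almost every time at which $V>0$ and $\|d\|\le\psi(t,V)$,
\begin{equation}\label{Vd}
\dot V\le-\psi(t,V).
\end{equation}
If \eqref{Psi} is evaluated at a perturbed vector $\hat s$, then \eqref{Vd} holds under the additional condition $\|\hat s-s\|\le V/25$.
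\end{lemma}

\begin{proof}
The bounds \eqref{Vb} follow from $\|E_1\|,\|E_4\|\le1/20$. For \eqref{Vd}, it suffices to treat the perturbed case. Put $\chi=(I+E_1)s$. Then
\[
\|\hat s-\chi\|\le V/25+V/19\le V/10.
\]
Let $j$ satisfy $|\chi_j|=V$. We have $\|\hat s\|\le1.1V$ and $|\hat s_j|\ge0.9V$, and the cosine of the angle between $\hat s_j$ and $\chi_j$ is at least $0.99$. Since $\psi$ has degree at most two and nonnegative coefficients,
\begin{align*}
\|\Psi\|&\le1.21\,\psi(t,V),\\
\re\big(\digamma(\chi_j)^H\Psi_j\big)&\ge0.99\cdot0.81\,\psi(t,V)\ge0.8\,\psi(t,V).
\end{align*}
By Section \ref{nonsmooth} and \eqref{normal},
\begin{align*}
\dot V&=\re\big(\digamma(\chi_j)^H\dot\chi_j\big)\\
&\le-b_j^2\Big(0.8-\frac{1.21}{20}-\frac1{20}\Big)\psi(t,V).
\end{align*}
This implies \eqref{Vd} because $b_j\ge2$.
\end{proof}

\subsection{Control Protocol for Exact Tracking}

In the first protocol, each follower feeds its residual into its ladder and uses the output as its velocity:
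\begin{equation}\label{prot1}
\sigma_i=y_i,\qquad v_i=\nu_i,\qquad \psi(t,\varrho)=\alpha+\beta\varrho^2,
\end{equation}
where $\alpha>0$ and $\beta\ge0$. This protocol is time invariant and needs no initialization.

\begin{theorem}\label{t1}
Suppose Assumptions \ref{a1} and \ref{a2} hold. Use \eqref{prot1} with either family of ladders from Lemma \ref{l1} and with
\begin{equation}\label{gain}
\alpha\ge\max_{i\in\mathcal V_F}\Delta_i.
\end{equation}
Then, for all initial positions and ladder states, $e(t)=0$ for all
\begin{equation}
t\ge T_s:=\min\Big\{\frac{V(0)}{\alpha},\ \frac{\pi}{2\sqrt{\alpha\beta}}\Big\}.
\end{equation}
If $\beta=0$, the second term is read as infinite, and $|v_i|\le\Gamma\alpha$. If each residual is corrupted by measurable noise of modulus at most $\bar n$, then $\|e(t)\|\le2\Gamma\bar n$ for all $t\ge T_s$.
\end{theorem}

\begin{proof}
The noise-free case is $\bar n=0$. Define $s$ and $V$ from the true residual $\sigma=y$. Then \eqref{plant} holds with $d=-\dot p^\circ$, and $\|d\|\le\alpha\le\psi(t,V)$ by \eqref{gain}. The noise perturbs $s$ by at most $\Gamma\bar n$. Lemma \ref{l2} gives
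\[
\dot V\le-\alpha-\beta V^2\quad\text{a.e.\ on }\{V>25\Gamma\bar n\}.
\]
So $s$ is bounded, as are $y$ and the ladder states, and solutions exist for all $t\ge0$. Since
\[
\int_0^{V(0)}\frac{d\varrho}{\alpha+\beta\varrho^2}\le T_s,
\]
we have $V\le25\Gamma\bar n$ for all $t\ge T_s$. Now \eqref{Vb} gives $\|e\|\le V/19\le2\Gamma\bar n$. For $\beta=0$, the bound on $v_i$ follows from \eqref{ladder} and \eqref{Psi}.
\end{proof}

Any settling time can be prescribed, uniformly in the initial state, by the choice of $\beta$. The protocol commutes with rotations, so each follower may use its own fixed, right-handed coordinate frame.

\subsection{Control Protocol Under Speed Limits}

The speeds used by \eqref{prot1} can be much larger than $\Delta_i$. We now remove this excess. Starting at the common time $t=0$, follower $i$ picks $T_i>0$ and generates the ramp
\begin{equation}
\bar y_i(t)=(1-t/T_i)_+\,y_i(0).
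\end{equation}
The ramps define the planned trajectory
\begin{equation}\label{plan}
\bar p=p^\circ+W^{-1}\bar y,
\end{equation}
which starts at $p_F(0)$ and equals $p^\circ$ for $t\ge\max_iT_i$. Put
\[
u=\dot{\bar p},\qquad S_i=\operatorname*{ess\,sup}_{t\ge0}|u_i(t)|,\qquad S=\max_iS_i.
\]

The followers are not given $\bar p$. However, follower $i$ can compute the $i$th entry of $g=W(\bar p-\bar p(0))$, which is
\begin{equation}\label{g}
g_i=\bar y_i-y_i(0)+\sum_{j\in\mathcal N_i\cap\mathcal V_L}w_{ij}\big(p_j(t)-p_j(0)\big).
\end{equation}
Indeed, $p_j(t)-p_j(0)$ is the change in the measured vector $p_j-p_i$ plus the integral of the follower's own input $v_i$. A scalar linear filter commutes with $W^{-1}$. So when all followers apply the same filter to their $g_i$, they smooth $\bar p$ without knowing it.

Choose $\varepsilon\in(0,1/2]$, $\tau_0>0$ and $\lambda\ge0$ with $\lambda\tau_0\le\varepsilon$. Put $\tau(t)=\tau_0\exp(-\lambda t)$ and $\eta=\varepsilon/\Gamma$. The second protocol consists of the ladder and
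\begin{equation}\label{prot2}
\begin{aligned}
\ell_i&=g_i-q_i,\qquad \tau\dot q_i=\ell_i,\\
\dot c_i&=\eta\digamma(\ell_i-c_i),\\
\sigma_i&=y_i-\bar y_i+\ell_i-c_i,\\
v_i&=\hat v_i+\nu_i,\qquad \varepsilon\tau\dot{\hat v}_i=\nu_i,\\
\psi(t,\varrho)&=7\varepsilon+2\varrho/(\varepsilon\tau(t)).
\end{aligned}
\end{equation}
The states $q_i,c_i,\hat v_i,z_{ik}$ start at zero. Here $q_i$ smooths $g_i$, and $c_i$ slowly cancels the lag $\ell_i$ of that filter. The term $\hat v_i$ supplies almost all of the velocity, so that the ladder only has to reject a small disturbance.

\begin{theorem}\label{t2}
Suppose Assumptions \ref{a1} and \ref{a2} hold. Use \eqref{prot2} with tuned ladders and exact measurements, and let $C_W=3+4\|W\|\|W^{-1}\|$. The following hold for all initial positions.

(i) For every follower and almost all $t\ge0$,
\begin{equation}\label{speed}
|v_i(t)|\le S_i+25\Gamma\varepsilon(1+S).
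\end{equation}

(ii) For all $t\ge0$, $\|p_F(t)-\bar p(t)\|\le C_W(1+S)\tau_0$. For all sufficiently large $t$, $\|e(t)\|\le C_W(1+S)\tau(t)$.

(iii) The error $e$ is zero after a finite time in either of the following cases:
\begin{itemize}
\item[(a)] $\lambda>0$, and $\dot p_L$ is uniformly continuous on some half-line;
\item[(b)] $\lambda=0$, and on some half-line $\dot p^\circ$ is Lipschitz with a constant $A$ satisfying $\|W\|A\tau_0<\eta$.
\end{itemize}
\end{theorem}

\begin{proof}
The closed loop has at most linear growth on bounded time intervals, so solutions exist for all $t\ge0$. We use throughout that $-\varepsilon\le\dot\tau\le0$, and that $\|W^{-1}\dot c\|\le\varepsilon$ by \eqref{Winv}.

\emph{Step 1: the smoothed velocity.} Let $\bar u=W^{-1}\ell/\tau$. Since $\dot g=Wu$,
\begin{equation}\label{ubar}
\dot\ell=W(u-\bar u),\qquad \phi:=\tau\dot{\bar u}=u-(1+\dot\tau)\bar u.
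\end{equation}
Thus $\tau\frac{d}{dt}|\bar u_i|\le S_i-(1-\varepsilon)|\bar u_i|$. As $\bar u(0)=0$, we obtain
\begin{equation}\label{ubound}
|\bar u_i|\le\frac{S_i}{1-\varepsilon}\le(1+2\varepsilon)S_i,\qquad \|\phi\|\le3S.
\end{equation}

\emph{Step 2: the inner loop.} We have $y-\bar y=W(p_F-\bar p)$. Hence \eqref{plant} holds with $d=\hat v-\bar u-W^{-1}\dot c$. Define
\begin{gather*}
\zeta=\frac{W^{-1}\sigma}{\varepsilon\tau},\qquad Y=\frac{V}{\varepsilon\tau},\\
\tilde v=\hat v-\bar u-\zeta,\qquad Z=\max\{\|\tilde v\|,Y\}.
\end{gather*}
By \eqref{Vb}, $\|\zeta\|\le Y/19$. Since $d=\tilde v+\zeta-W^{-1}\dot c$,
\begin{equation}\label{dbound}
\|d\|\le\tfrac{20}{19}Z+\varepsilon,\qquad \psi(t,V)=7\varepsilon+2Y.
\end{equation}
We also have $\varepsilon\tau\dot\zeta=\nu+d-\varepsilon\dot\tau\zeta$. The ladder output $\nu$ therefore cancels from the derivative of $\tilde v$, and
\begin{align}
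\varepsilon\tau\dot{\tilde v}&=-\tilde v-(1-\varepsilon\dot\tau)\zeta+W^{-1}\dot c-\varepsilon\phi,\label{vt}\\
\varepsilon\tau\dot Y&=\dot V-\varepsilon\dot\tau Y\le\dot V+Y.\label{Yd}
\end{align}

If $Z=Y>0$, then $\|d\|\le\psi(t,V)$ by \eqref{dbound}, so Lemma \ref{l2} and \eqref{Yd} give $\varepsilon\tau\dot Z\le-Z$. If $Z=|\tilde v_i|>0$ for some $i$, then \eqref{vt} gives
\[
\varepsilon\tau\dot Z\le-Z+\tfrac2{19}Z+\varepsilon(1+\|\phi\|).
\]
By Section \ref{nonsmooth}, it follows that
\begin{equation}\label{Zd}
\varepsilon\tau\dot Z\le-Z/2+\varepsilon(1+\|\phi\|)\quad\text{a.e.}
\end{equation}
The initialization gives $\sigma(0)=0$ and $Z(0)=0$. Hence
\begin{equation}\label{Zb}
Z(t)\le2\varepsilon(1+3S),\qquad t\ge0.
\end{equation}

\emph{Step 3: proof of (i).} By \eqref{Vb},
\[
\|\nu\|\le\Gamma\psi(t,\|s\|)\le\Gamma(7\varepsilon+3Z).
\]
Also $\|\tilde v+\zeta\|\le2Z\le\Gamma Z$. The stacked follower velocity is $v=\bar u+\tilde v+\zeta+\nu$, so \eqref{Zb} gives
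\begin{equation}\label{close}
\|v-\bar u\|\le\Gamma(7\varepsilon+4Z)\le\Gamma\varepsilon(15+24S).
\end{equation}
Together with \eqref{ubound} and $\Gamma\ge2$, this proves \eqref{speed}.

\emph{Step 4: proof of (ii).} The definition of $\sigma$ gives
\begin{equation}\label{err}
p_F-\bar p=\tau(\varepsilon\zeta-\bar u)+W^{-1}c,
\end{equation}
and $\|\varepsilon\zeta-\bar u\|\le3(1+S)$ by \eqref{ubound} and \eqref{Zb}.

Put $\Lambda=2\|W\|S$, so that $|\ell_i|\le\Lambda\tau$. Whenever $|c_i|>2\Lambda\tau$, the angle between $c_i$ and $c_i-\ell_i$ is at most $\pi/6$, and so $\frac{d}{dt}|c_i|\le-\eta/2$. Thus $|c_i|\le2\Lambda\tau_0$ at all times. Eventually $2\Lambda|\dot\tau|\le\eta/4$, and from then on $|c_i|-2\Lambda\tau$ decreases at rate at least $\eta/4$ while it is positive. Hence $|c_i|\le2\Lambda\tau$ for all large $t$. Substituting these two bounds into \eqref{err} proves (ii), because $\bar p=p^\circ$ for large $t$.

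\emph{Step 5: proof of (iii).} For large $t$ we have $u=\dot p^\circ$. We claim that in both cases
\begin{equation}\label{lims}
\limsup_{t\to\infty}\|\phi\|\le1,\qquad \limsup_{t\to\infty}\|\dot\ell\|<\eta.
\end{equation}

In case (a), let $\omega$ be a modulus of continuity of $u$ on a half-line. Fix $h>0$ and a large $t$. On $[t-h,t]$, the function $\bar u(\cdot)-u(t)$ is the state of a first-order filter with time constant $\tau(\cdot)$ and input $u(\cdot)-u(t)-\dot\tau(\cdot)\bar u(\cdot)$, by \eqref{ubar}. Variation of constants gives
\begin{multline*}
\|\bar u(t)-u(t)\|\le3S\exp\big(-h/\tau(t-h)\big)\\
+\omega(h)+2S\lambda\tau(t-h).
\end{multline*}
Letting $t\to\infty$ and then $h\to0$ shows that $\bar u-u\to0$. So $\phi\to0$ and $\dot\ell\to0$.

In case (b), $\phi=u-\bar u$ and $\dot\phi=\dot u-\phi/\tau_0$. Hence
\[
\limsup_{t\to\infty}\|\phi\|\le A\tau_0<\eta/\|W\|\le\eta\|W^{-1}\|\le\varepsilon.
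\]
Since $\dot\ell=W\phi$, the claim \eqref{lims} follows.

By the second bound in \eqref{lims}, $|\ell_i-c_i|$ eventually decreases at a fixed positive rate while it is nonzero. Thus $c=\ell$ after a finite time. By the first bound, \eqref{Zd} and $\tau\le\tau_0$, we eventually have $Z\le5\varepsilon$. Then $\|d\|\le7\varepsilon$ by \eqref{dbound}, and Lemma \ref{l2} gives $\dot V\le-7\varepsilon$ while $V>0$. So $\sigma=0$ after a finite time. For large $t$ we conclude that $y=\sigma+\bar y-\ell+c=0$.
\end{proof}

We can now determine exactly which speed limits allow tracking.

\begin{theorem}\label{t3}
(\textbf{Sharp Speed Condition}) Suppose Assumption \ref{a1} holds, and fix $\Delta$ and limits $\bar v_i\ge0$, $i\in\mathcal V_F$. Call a protocol \emph{successful} if it achieves \eqref{obj}, with $|v_i|\le\bar v_i$ a.e., for all initial positions and all leader motions satisfying Assumption \ref{a2}. The following are equivalent.
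\begin{itemize}
\item[(a)] Some protocol is successful. It may be centralized and know the leaders' future motion.
\item[(b)] $\bar v_i>\Delta\sum_{j\in\mathcal V_L}|\xi_{ij}|$ for every follower $i$.
\item[(c)] With exact measurements, the communication-free protocol \eqref{prot2} is successful for suitable parameters.
\end{itemize}
In (c), any rate $\lambda>0$ may be prescribed, and then $e(t)=O(\exp(-\lambda t))$ along every solution.
\end{theorem}

\begin{proof}
Clearly (c) implies (a). Assume (a), and fix $i$. Write $e_i(0)=|e_i(0)|\mu$ with $|\mu|=1$. Choose constant leader velocities of modulus $\Delta$ such that $\xi_{ij}\dot p_j=-\Delta|\xi_{ij}|\mu$ for all $j\in\mathcal V_L$. Then $\dot e_i=v_i+\Delta_i\mu$, so
\begin{equation}\label{lower}
|e_i(t)|\ge\re(\mu^He_i(t))\ge|e_i(0)|+(\Delta_i-\bar v_i)t.
\end{equation}
Taking $e_i(0)\ne0$, we see that \eqref{obj} forces $\bar v_i>\Delta_i$.

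Assume (b), and let follower $i$ choose $T_i=(1+|y_i(0)|)/\eta$. Then $\|\dot{\bar y}\|\le\eta$. By \eqref{Winv} and \eqref{plan}, $S_i\le\Delta_i+\varepsilon$ for all initial positions. So for one sufficiently small $\varepsilon$, the right-hand side of \eqref{speed} is always at most $\bar v_i$. Given $\lambda>0$, take $\tau_0\le\varepsilon/\lambda$ and apply Theorem \ref{t2}(ii).
\end{proof}

The transient can also be made optimal, for all followers at once.

\begin{corollary}\label{cor}
In the setting of Theorem \ref{t2}, fix a deadline $T>0$, a tolerance $\kappa>0$, and a bound on $\|e(0)\|$. Take $T_i=T$ for all $i$. If $\varepsilon$ and $\tau_0$ are small enough, then for every follower
\begin{gather*}
|v_i(t)|\le\Delta_i+|e_i(0)|/T+\kappa\quad\text{a.e.},\\
|e_i(t)-(1-t/T)_+e_i(0)|\le\kappa,\qquad t\ge0.
\end{gather*}
Conversely, any protocol that guarantees $|e_i(T)|\le\kappa$ under Assumption \ref{a2} needs a speed limit of at least $\Delta_i+(|e_i(0)|-\kappa)/T$.
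\end{corollary}

\begin{proof}
Here $\bar p=p^\circ+(1-t/T)_+e(0)$, so $S_i\le\Delta_i+|e_i(0)|/T$. The two bounds follow from Theorem \ref{t2}(i) and (ii). The converse is \eqref{lower} at $t=T$.
\end{proof}

\section{Formation Maneuver Control in 3-D Space}\label{space}

Now let $p_i\in\mathbb R^3$, and let the weights in \eqref{res} be constant matrices $w_{ij}\in\mathbb R^{3\times3}$. Then $W\in\mathbb R^{3N\times3N}$, and $\Xi$ has $3\times3$ blocks $\xi_{ij}$. The 3-D model of \cite{fang}, with planar weights $w^p_{ij}$ and vertical weights $w^\tau_{ij}$, is the special case
\[
w_{ij}=\begin{bmatrix}\re w^p_{ij}&-\im w^p_{ij}&0\\ \im w^p_{ij}&\re w^p_{ij}&0\\0&0&w^\tau_{ij}\end{bmatrix}.
\]
It is localizable in the sense of \cite{fang} exactly when $W$ is invertible. Other special cases are the augmented Laplacian with a fixed axis \cite{zhou} and the affine constraints of \cite{zhao,xu}, which admit all spatial rotations.

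\begin{assumption}\label{a3}
The matrix $W$ is invertible, and the leaders' trajectories are Lipschitz with $\|\dot p_j\|_2\le\Delta$ a.e.
\end{assumption}

In place of \eqref{Di}, define
\begin{equation}\label{Di3}
\Delta_i=\max\Big\{\Big\|\sum_{j\in\mathcal V_L}\xi_{ij}v_j\Big\|_2:\ \|v_j\|_2\le\Delta\Big\}.
\end{equation}
Each follower runs one real ladder for each of its three coordinates. These are tuned by Lemma \ref{l1}(i), applied to $W$ with $\mathbb K=\mathbb R$.

\begin{theorem}\label{t4}
Suppose Assumption \ref{a3} holds. Then Theorems \ref{t1} and \ref{t2} hold for these ladders, with the protocols and the bounds read coordinatewise and with \eqref{Di3} used in \eqref{gain}. Theorem \ref{t3} holds for the Euclidean limits $\|v_i\|_2\le\bar v_i$, with (b) replaced by the condition $\bar v_i>\Delta_i$ for all $i$.
\end{theorem}

\begin{proof}
Follower $i$ can compute all coordinates of $y_i$ and $g_i$ from \eqref{res} and \eqref{g}. The proofs of Theorems \ref{t1} and \ref{t2} use no property of $W$ other than its invertibility, and they are valid over $\mathbb R$. Since $\|\dot p^\circ\|\le\max_i\Delta_i$, they apply to the $3N$ scalar channels.

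For sufficiency in Theorem \ref{t3}, choose the ramp of each coordinate as in the proof of that theorem. Then $\|u_i\|_2\le\Delta_i+\sqrt3\varepsilon$. The equation for $\bar u$ in \eqref{ubar} has scalar coefficients, so the argument for \eqref{ubound} also works with the Euclidean norm of $\bar u_i\in\mathbb R^3$. With \eqref{close}, we get
\[
\|v_i\|_2\le(1+2\varepsilon)(\Delta_i+\sqrt3\varepsilon)+\sqrt3\,\Gamma\varepsilon(15+24S),
\]
where $S\le\max_k\Delta_k+\varepsilon$. This is at most $\bar v_i$ for small $\varepsilon$.

For necessity, take constant leader velocities that attain \eqref{Di3}, and write $\dot p_i^\circ=-\Delta_i\mu$ with $\|\mu\|_2=1$. If $e_i(0)=\mu$, then $\mu^Te_i(t)\ge1+(\Delta_i-\bar v_i)t$. So \eqref{obj} forces $\bar v_i>\Delta_i$.
\end{proof}

\section{Discussion of the Proposed Method}\label{discussion}

\subsection{Sensing, Communication and Speed}

Theorems \ref{t1} and \ref{t4} cover every formation and every leader motion covered by \cite[Theorems 2 and 4]{fang}. A follower with two neighbors now uses its two relative positions and no other external signal. Unlike in \cite{vu,trinh,aldana}, neither symmetry nor acyclicity is assumed. Unlike in \cite{aldana}, the leaders' velocities in Theorem \ref{t1} may be discontinuous.

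The planar gain condition in \cite{fang} asks for a switching amplitude of at least $m\Delta\max_{i,j}|\xi_{ij}|$ at every follower, and an unbounded linear term is added to the input. Theorem \ref{t3} replaces this by a limit on the whole input of follower $i$, which may be any number above $\Delta\sum_j|\xi_{ij}|$. No protocol can do better.

Corollary \ref{cor} keeps follower $i$ within $|e_i(0)|+\kappa$ of $p_i^\circ$. The radius used for collision avoidance in \cite[Theorem 3]{fang} is $\|e(0)\|_2$ times the spectral condition number of $W$.

\subsection{Design Information and Limitations}

The one-state ladders are computed offline from $W$, as are the stabilizing matrices in \cite{lin}. The planar ladders \eqref{same} need less information. They are identical at all followers and depend on $W$ only through an admissible angle and a sufficiently large $K$. In both designs, the gains from our proof are spread at least exponentially in $N$ or $K$. We have not optimized them, and the noise bound in Theorem \ref{t1} can be large.

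Unlike the position-only protocol of \cite{fang}, our protocols have memory. Protocol \eqref{prot2} also needs a common starting time and knowledge of which neighbors are leaders, and we have analyzed it only for exact measurements. For $\lambda>0$ its gain $1/\tau$ is unbounded, although the inputs are bounded. Case (b) of Theorem \ref{t2}(iii) uses constant gains. When the leaders' velocities are merely bounded, we obtain finite-time tracking at larger speeds and exponential tracking at speeds near the threshold. We do not know whether finite-time tracking near the threshold is possible without communication in that case.

\section{Example}\label{example}

The following formation satisfies the nominal assumptions of \cite{fang}, but no diagonal matrix stabilizes it. The leaders are at $r_1=1$ and $r_2=-1$, and the followers are given by
\begin{align*}
r_3&=\iota, & \mathcal N_3&=\{4,1\},\\
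r_4&=3, & \mathcal N_4&=\{5,2\},\\
r_5&=-1-2\iota, & \mathcal N_5&=\{3,6\},\\
r_6&=-\iota, & \mathcal N_6&=\{7,2\},\\
r_7&=-3, & \mathcal N_7&=\{8,1\},\\
r_8&=1+2\iota, & \mathcal N_8&=\{6,3\}.
\end{align*}
All eight points are distinct. Scale each constraint so that $W$ has unit diagonal, which does not affect the claims below. With $\mu=(\iota-1)/2$,
\[
W=\begin{bmatrix}J&-F\\-F&J\end{bmatrix},\qquad
J=\begin{bmatrix}1&-\mu&0\\0&1&-2\iota\\-\mu&0&1\end{bmatrix},
\]
where the only nonzero entry of $F$ is $F_{31}=1-\mu$. We have $\det J=1-2\iota\mu^2=0$, whereas
\[
\det W=\det(J-F)\det(J+F)=-(2+\iota)^2\ne0.
\]
So the formation is localizable.

Delete a follower from one of the directed triangles $\{3,4,5\}$ and $\{6,7,8\}$. The other triangle becomes a strongly connected component of the remaining follower graph. After a permutation, the remaining matrix is therefore block triangular with the singular diagonal block $J$. Hence every principal minor of order five vanishes, and $W^{-1}$ has zero diagonal.

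Let the leaders be at rest, and consider any memoryless law $v_i=\varphi_i(y_i)$ with $\varphi_i(0)=0$, where each $\varphi_i$ is continuously differentiable as a map of $\mathbb R^2$. In real coordinates its linearization is $\dot e=\mathcal DWe$, with $\mathcal D$ block diagonal. If $\mathcal DW$ were Hurwitz, its inverse $W^{-1}\mathcal D^{-1}$ would have negative trace. But the $2\times2$ diagonal blocks of this inverse are zero. Thus no such law is locally exponentially stabilizing, and in particular there is no diagonal stabilizing matrix. By Theorem \ref{t1}, one state per follower nevertheless makes this formation track every maneuver satisfying Assumption \ref{a2} exactly, within any prescribed time.

\section{Conclusion}\label{conclusion}

For single integrators with constant weights on a fixed directed graph, localizability alone allows exact tracking of leaders with bounded velocities, using relative positions and no communication. With exact measurements, a common starting time, known leader neighbors and a growing gain, asymptotic tracking is possible under exactly the speed limits that a centralized controller needs. Both statements hold in the plane and in 3-D space. It remains open how far the spread of the ladder gains can be reduced.

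\end{document}
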